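# The number of projections in the projected gradient method for vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a scalar objective, an iteration of the projected gradient method costs one projection onto the feasible set. We ask what it costs for a vector objective, when the set is accessible only through projections and no other work is counted. Let $\kappa$ be the ratio of the size of the gradients to the stationarity residual. A single descent direction may require on the order of $\log\kappa$ projections. Nevertheless, for $m$ objectives with Lipschitz Jacobian, convex or not, $N$ consecutive directions of fixed relative accuracy can be computed with $O(m(N+\log\kappa))$ projections in all. In the convex case, if some feasible point dominates all iterates, a variant converges to a weakly efficient solution. With Lipschitz Jacobian and short steps it costs $O(N+\log\kappa)$, with a problem-dependent constant. No such saving is possible for exact or scalarization-compatible directions. For two linear objectives in $\mathbb R^4$ and $N\le\kappa^{1/4}$, they may require on the order of $N\log\kappa$ projections, and this order is sharp.

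**Key words:** vector optimization, projected gradient methods, oracle complexity, inexact directions, cutting planes.

## 1 Introduction

### 1.1 The problem

Let $K\subset\mathbb R^m$ be a closed, convex and pointed cone with nonempty interior. We write $z\preceq z'$ if $z'-z\in K$, and $z\prec z'$ if $z'-z\in\operatorname{int}K$. Let $C\subset\mathbb R^n$ be closed and convex, with orthogonal projection $P_C$, and let $f:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, with Jacobian $J$. A point $x\in C$ is *weakly efficient* if no $z\in C$ satisfies $f(z)\prec f(x)$. A *descent direction* at $x$ is a vector $v\in C-x$ with $J(x)v\prec0$, and $x$ is *stationary* if there is none.

Fix a compact set $G$ of unit vectors which generates the positive polar cone of $K$. Put $Y=\operatorname{conv}G$ and $d=\dim Y\le m$. For $K=\mathbb R^m_+$ we take the canonical basis as $G$, so that $d=m-1$. We leave aside the scalar case $d=0$. The function $f$ is *$K$-convex* if $\langle y,f(\cdot)\rangle$ is convex for all $y\in Y$. For such $f$, stationary points are weakly efficient.

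### 1.2 Projected gradient directions

Fix $\beta>0$ and $\sigma\in(0,1)$, and define
$$\psi_x(v)=\beta\max_{y\in Y}\langle y,J(x)v\rangle+\tfrac12\|v\|^2,\qquad \theta(x)=\min_{v\in C-x}\psi_x(v).\tag{1}$$
The minimizer $v(x)$ is the *exact direction*. One has $\theta(x)\le 0$, with equality precisely at stationary points. The method of Graña Drummond and Iusem [6] sets $x^{k+1}=x^k+\gamma_kv^k$, where $\gamma_k$ is the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ with
$$f(x^k+\gamma v^k)\preceq f(x^k)+\sigma\gamma J(x^k)v^k.\tag{2}$$

Two notions of inexact direction appear in [6]. A vector $v\in C-x$ is

- *$\delta$-approximate* if $\psi_x(v)\le\delta\theta(x)$;
- *scalarization-compatible* if $x+v=P_C(x-\beta J(x)^\top y)$ for some $y\in Y$.

The exact direction has both properties. If all $v^k$ are $\delta$-approximate for a fixed $\delta\in(0,1]$, then every cluster point of $\{x^k\}$ is stationary [6, Theorem 3]. The proofs of full convergence in the convex case given in [5], [6] and [7] require compatibility as well.

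### 1.3 Earlier work on the subproblem

In [6] the scalar versions of the method are compared by their number of projections per iteration, while the cost of solving (1) is left open. Later rate estimates, such as those in [14], count outer iterations. Fan, Tang and Yang [3] solve the dual of a more general subproblem by an inner gradient method. For the closely related prox-linear method, first-order inner solvers give residual $\varepsilon$ after about $\varepsilon^{-3}$ operations, whatever the value of $m$ [2].

For small $m$ it is natural to apply cutting planes to the dual problem. Xu [15] shows in this way that a few functional constraints cost only polylogarithmic factors. Fomin and Gasnikov [4] avoid accurate inner solves in convex saddle problems by carrying a lower model from one dual query to the next. Their saddle function is fixed, whereas (1) changes at every iteration and $f$ need not be convex.

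Cutting planes started afresh at each $x^k$ cost a logarithmic number of projections per iteration. We know of no earlier bound for the method of [6] without this factor, and of no lower bound.

### 1.4 Counting projections

We ask whether the vector method, like the scalar one, can be run with a bounded number of projections per iteration. The relevant parameter is
$$\kappa_k=\frac{\beta\max\{\eta(x^0),\eta(x^k)\}}{\sqrt{|\theta(x^k)|}}\ \ge\sqrt2,\qquad\text{where }\eta(x)=\max_{y\in Y}\|J(x)^\top y\|.$$
It tends to infinity as the iterates approach a stationary point. Some of our results use the condition
$$\|(J(x)-J(x'))^\top y\|\le L\|x-x'\|\qquad(x,x'\in C,\ y\in Y),\tag{L}$$
and then we put $\Lambda=1+\beta L$. The answer has three parts.

i) For an isolated iteration it is negative. Finding any descent direction may take on the order of $\log\kappa_0$ projections (Theorem 3).

ii) On average it is positive. Under (L), for fixed $\delta<1$ and $\beta L$, iterations $0,\dots,N$ can be performed with $\delta$-approximate directions and $O(m(N+\log\kappa_N))$ projections (Theorem 1). An adaptive tolerance also gives full convergence in the convex case, provided some feasible point dominates all iterates. Under (L) this multiplies the cost by $O(\log\log N)$ in general, and by a constant for short steps (Theorem 2).

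iii) For compatible directions it is negative even on average. For runs of length $N\le\kappa^{1/4}$ they may cost on the order of $\log\kappa$ per iteration (Theorem 4). For fixed $m$ and $\delta<1$ this order suffices (Proposition 4).

Thus a compatible direction, although it is the output of one projection, is the more expensive kind to find.

Our algorithm combines two classical tools: inner approximation of $C$ by a polytope [9], and cuts through centers of gravity [10]. The new ingredient is a comparison between the dual functions of consecutive subproblems. It shows that, after a slightly damped step, the volume left to be searched grows only by a bounded factor. The lower bounds use nested hidden perturbations in the manner of Nemirovsky and Yudin [12]. Here these must resist projections from arbitrary points and remain independent across iterations.

## 2 Approximate directions: nonconvex case

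### 2.1 The algorithm

Let $B\subset C$ be closed and convex, and let $x\in B$. Denote by $\theta_B(x)$ and $v_B(x)$ the value and the solution of (1) with $B$ in place of $C$. For $y\in Y$ put
$$\psi_{x,y}(v)=\beta\langle y,J(x)v\rangle+\tfrac12\|v\|^2,\qquad D(y;x,B)=-\min_{v\in B-x}\psi_{x,y}(v).$$
This minimum is attained at $v_y=P_B(x-\beta J(x)^\top y)-x$.

The algorithm keeps a polytope $B\subset C$, a weight $\hat y\in Y$ and a number $u$. To *probe at $y$* means to compute $z=P_C(x^k-\beta J(x^k)^\top y)$, which gives $D(y;x^k,C)$, and to replace $B$ by $\operatorname{conv}(B\cup\{z\})$. Probes are the only access to $C$.

Initially $B=\{x^0\}\subset C$ and $\hat y$ is arbitrary. Iteration $k$ is as follows.

1. Probe at $\hat y$ and set $u=D(\hat y;x^k,C)$. Choose $\tau_k\in(0,1)$.
2. While $|\theta_B(x^k)|<\tau_ku$, let $(\bar y,\bar t)$ be the centroid of
$$\Omega=\{(y,t)\in Y\times\mathbb R: D(y;x^k,B)\le t\le u\},$$
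probe at $\bar y$, and, if $D(\bar y;x^k,C)<u$, set $\hat y=\bar y$ and $u=D(\bar y;x^k,C)$.
3. If $u=0$, stop. Otherwise set $v^k=\tau_kv_B(x^k)$ and $x^{k+1}=x^k+\gamma_kv^k$, with $\gamma_k$ given by (2).

Both $B$ and $\hat y$ are passed to the next iteration, and $x^{k+1}\in B$ by convexity. The algorithm does not use $L$. We write $\bar u_k$ and $u_k$ for the values of $u$ after Steps 1 and 2.

### 2.2 Preliminaries

**Proposition 1.** *Let $B\subset C$ be closed and convex, $x\in B$ and $y\in Y$.*

*i) $D(y;x,B)$ is convex in $y$ and nondecreasing in $B$, and $\frac12\|v_y\|^2\le D(y;x,B)\le\frac12\beta^2\eta(x)^2$.*

*ii) $\min_YD(\cdot\,;x,B)=|\theta_B(x)|$, and $\frac12\|v_y-v_B(x)\|^2\le D(y;x,B)-|\theta_B(x)|$.*

*iii) $\psi_x(v)\ge\theta_B(x)+\frac12\|v-v_B(x)\|^2$ for $v\in B-x$. In particular, $\|v_B(x)\|^2\le2|\theta_B(x)|$ and $\|v_B(x)\|^2\le-\beta\langle y,J(x)v_B(x)\rangle$.*

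*Proof.* The function $D(\cdot\,;x,B)$ is a maximum of affine functions indexed by $B$. Unconstrained minimization of $\psi_{x,y}$ gives its upper bound. The equality in (ii) is the minimax theorem, since $Y$ is compact.

By strong convexity,
$$\psi_x(v)\ge\psi_{x,y}(v)\ge-D(y;x,B)+\tfrac12\|v-v_y\|^2\qquad(v\in B-x).\tag{3}$$
The choices $v=0$ and $v=v_B(x)$ give the remaining parts of (i) and (ii). Taking for $y$ a minimizer of $D$ gives the first inequality of (iii). The other two follow from its case $v=0$. □

Hence $|\theta_B(x^k)|\le|\theta(x^k)|\le u$ throughout iteration $k$. By convexity of $\psi_{x^k}$,
$$\psi_{x^k}(v^k)\le\tau_k\theta_B(x^k)\le-\tau_k^2u_k\le\tau_k^2\theta(x^k).\tag{4}$$
So with $\tau_k=\sqrt\delta$ the algorithm is an instance of the inexact method of [6]. From (2) and (4),
$$\beta\langle y,f(x^k)-f(x^{k+1})\rangle\ge\sigma\gamma_k\tau_k^2u_k\qquad(y\in Y).\tag{5}$$

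Proposition 1(iii) gives $\|v^k\|^2\le-\beta\langle y,J(x^k)v^k\rangle$. Under (L), the descent lemma then shows that (2) holds for $\gamma\le 1$ whenever $\beta L\gamma\le2(1-\sigma)$. In particular, $\inf_k\gamma_k>0$.

Next we compare the dual functions at two points.

**Proposition 2.** *Assume (L). Let $B\subset C$ be closed and convex, $x,x+h\in B$ and $y\in Y$. Put $D=D(y;x,B)$, $D^+=D(y;x+h,B)$ and $g=-\beta\langle y,J(x)h\rangle$. Then*
$$|D^+-D+g|\le\Lambda\|h\|\sqrt{2D}+\tfrac12\Lambda^2\|h\|^2.$$

*Proof.* Let $p=-\beta(J(x+h)-J(x))^\top y$. Both $\|p\|$ and $\|p+h\|$ are at most $\Lambda\|h\|$. Writing the points of $B$ as $x+w$ and expanding, we get
$$D^+=\max_{w\in B-x}\{-\psi_{x,y}(w)+\langle p+h,w\rangle\}-g-\tfrac12\|p+h\|^2+\tfrac12\|p\|^2.$$
Let $v_y$ be the minimizer of $\psi_{x,y}$ on $B-x$. The maximum above is at least $D+\langle p+h,v_y\rangle$. By (3), it exceeds this number by at most $\frac12\|p+h\|^2$. Therefore
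$$-\tfrac12\|p+h\|^2\le D^+-D+g-\langle p+h,v_y\rangle\le\tfrac12\|p\|^2,$$
and it remains to use $\|v_y\|\le\sqrt{2D}$. □

Normalize the $d$-dimensional Lebesgue measure so that $Y$ has measure one, and set
$$V(x,B,u)=\int_Y\bigl(u-D(y;x,B)\bigr)_+\,dy.$$
This is the volume of the set $\Omega$ of Step 2.

**Proposition 3.** *i) If $|\theta_B(x)|<u\le u'$, then*
$$V(x,B,u')\le\left(\frac{u'-|\theta_B(x)|}{u-|\theta_B(x)|}\right)^{d+1}V(x,B,u).$$
*ii) Each pass through Step 2 multiplies $V(x^k,B,u)$ by at most $1-1/\mathrm e$.*

*Proof.* i) Let $y_0$ minimize $D(\cdot\,;x,B)$. By convexity, the homothety with center $(y_0,|\theta_B(x)|)$ which takes level $u'$ to level $u$ maps the larger region into the smaller one.

ii) If $D(\bar y;x^k,C)\le\bar t$, the new region lies in $\{t\le\bar t\}$. Otherwise, let $z$ be the point added to $B$. The new region lies in the halfspace $\{t\ge-\psi_{x^k,y}(z-x^k)\}$, which excludes $(\bar y,\bar t)$. In both cases it is a subset of $\Omega$.

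By Grünbaum's theorem [8], a closed halfspace containing the centroid of a convex body contains at least a fraction $1/\mathrm e$ of its volume. This gives the result. □

### 2.3 The number of projections

**Theorem 1.** *Assume (L). If $x^0,\dots,x^N$ are nonstationary, then iterations $0,\dots,N$ terminate, and together they use at most*
$$8(d+1)\sum_{k=0}^N\log\frac{4\Lambda}{1-\tau_k}+5(d+1)\log\kappa_N\tag{6}$$
*projections. Moreover, consider any moment of iteration $N$, after Step 1, at which $u>0$. Whether or not $x^N$ is stationary, the projections made so far obey (6) with $u$ in place of $|\theta(x^N)|$.*

*Proof.* It suffices to prove the second assertion. We follow the quantity $W=V(x^k,B,2u)$, which does not increase during Step 2. Let $W_k^-$ be its value after Step 1. Let $W_k^+$ be its value after Step 2, or at the moment under consideration if $k=N$. Let $Q_k$ be the corresponding number of probes in iteration $k$.

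*Within an iteration.* We claim that
$$W_k^+\le\Bigl(\frac2{1-\tau_k}\Bigr)^{d+1}(1-1/\mathrm e)^{Q_k-2}\,W_k^-.\tag{7}$$
This is clear if $Q_k=1$. Otherwise, take $B$ and $u$ just before the last pass. Then $|\theta_B(x^k)|<\tau_ku$, so Proposition 3(i) gives
$$W_k^+\le V(x^k,B,2u)\le\Bigl(\frac2{1-\tau_k}\Bigr)^{d+1}V(x^k,B,u).$$
Applying Proposition 3(ii) to the $Q_k-2$ earlier passes proves (7).

*Between iterations.* Let $k<N$, let $B$, $u$ and $\hat y$ be as at the end of Step 2, and put $\tau=\tau_k$ and $h=\gamma_k\tau v_B(x^k)$. By Proposition 1(iii), $\|h\|^2\le2u$, and $g\ge0$ in Proposition 2 for all $y\in Y$. Applying that proposition to the set $C$ at $\hat y$, we get
$$\bar u_{k+1}\le(1+\Lambda)^2u_k\le4\Lambda^2u_k.\tag{8}$$

Now apply it to the set $B$ at an arbitrary $y\in Y$. Since $x^k+v_B(x^k)\in B$, the definition of $D=D(y;x^k,B)$ gives
$$g\le\tau\bigl(D+\tfrac12\|v_B(x^k)\|^2\bigr)\le\tau(D+u).$$
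This is where the damping in Step 3 is used. Since $2\Lambda\sqrt{uD}\le\frac{1-\tau}2D+\frac{2\Lambda^2}{1-\tau}u$, we obtain
$$D^+\ge(1-\tau)D-2\Lambda\sqrt{uD}-2\Lambda^2u\ge\frac{1-\tau}2D-\frac{4\Lambda^2}{1-\tau}u.$$
Put $\Gamma=24\Lambda^2/(1-\tau)^2$. The last inequality implies $(8\Lambda^2u-D^+)_+\le(\Gamma u-D)_+$. By (8), Proposition 3(i) and $|\theta_B(x^k)|\le u$,
$$W_{k+1}^-\le V(x^{k+1},B,8\Lambda^2u)\le V(x^k,B,\Gamma u)\le\Gamma^{d+1}W_k^+.\tag{9}$$

*The two ends.* Let $\bar D=\frac12\beta^2\max\{\eta(x^0),\eta(x^N)\}^2$. Proposition 1(i) gives $W_0^-\le2\bar D$. At the final moment it gives $u\le\bar D$ and $V(x^N,B,2\bar D)\ge\bar D$. Hence $W_N^+\ge\bar D\,(u/2\bar D)^{d+1}$, by Proposition 3(i).

We multiply (7) and (9) over $k$, take logarithms, and use $-1/\log(1-1/\mathrm e)<2.2$. The result is
$$\sum_{k=0}^N(Q_k-2)\le2.2\,(d+1)\left[\sum_{k=0}^N\log\frac{48\Lambda^2}{(1-\tau_k)^3}+\log\frac{2\bar D}u\right].$$
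Since $48\Lambda^2\le(4\Lambda)^3$ and $2\le(d+1)\log4$, the bound follows. □

**Corollary 1.** *Assume (L), and let $\tau_k=\tau$ be constant.*

*i) Suppose that $\langle y,f\rangle$ is bounded below on $\{x\in C:f(x)\preceq f(x^0)\}$ for some $y\in Y$. Then, as $\varepsilon\to0$, the algorithm needs $O(m\varepsilon^{-2})$ projections to reach $u\le\varepsilon^2$, which certifies $|\theta(x^k)|\le\varepsilon^2$.*

*ii) If $f$ is affine and $x^0$ is nonstationary, then $N$ iterations use $O(m(N+\log\kappa_0))$ projections, with a constant depending only on $\tau$.*

*Proof.* i) By (5) and $\inf\gamma_k>0$, we have $\sum u_k<\infty$. So only $N=O(\varepsilon^{-2})$ iterations are completed with $u_k>\varepsilon^2$. Since $\|x^{k+1}-x^k\|^2\le2u_k$, condition (L) gives $\eta(x^N)=O(1+\sqrt N)$. Apply Theorem 1 at the last moment at which $u>\varepsilon^2$.

ii) Here $\gamma_k=1$, and $\psi_x$ does not depend on $x$. Since $(1-\tau)v_B(x^k)\in C-x^{k+1}$, we get $|\theta(x^{k+1})|\ge\tau(1-\tau)|\theta(x^k)|$. Hence $\log\kappa_N\le\log\kappa_0+O(N)$. □

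The same loop produces compatible directions if it is run for longer.

**Proposition 4.** *Let $\delta\in(0,1)$ and let $x^0$ be nonstationary. A scalarization-compatible $\delta$-approximate direction at $x^0$ can be found with at most $21(d+1)\log\frac{8\kappa_0}{1-\delta}$ projections.*

*Proof.* Let $\hat v=P_C(x^0-\beta J(x^0)^\top\hat y)-x^0$, which is known from the probe at $\hat y$. Run the loop of Step 2 until $\psi_{x^0}(\hat v)\le-\delta u$. At that point $\hat v$ is as required.

Put $1-\tau=(1-\delta)^2/(16\kappa_0^2)$, and suppose that $|\theta_B(x^0)|\ge\tau u$. Proposition 1(ii) gives $\|\hat v-v(x^0)\|^2\le2(1-\tau)u$. Both vectors lie in the ball of radius $\beta\eta(x^0)\le\kappa_0\sqrt u$ about the origin, on which $\psi_{x^0}$ is $2\beta\eta(x^0)$-Lipschitz. Thus
$$\psi_{x^0}(\hat v)\le-\tau u+2\sqrt2\,\kappa_0\sqrt{1-\tau}\,u\le-\delta u.$$
So the loop stops no later than Step 2 does with $\tau_0=\tau$. Apply Theorem 1 with $N=0$. In that case (L) is not used, and we may take $\Lambda=1$. □

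## 3 Approximate directions: convex case

Our directions are not compatible, so the convergence theorems of [5] and [6] for convex problems do not cover them. We recover full convergence by tightening the tolerance slowly:
$$\tau_k=1-\tfrac12(1+S_k)^{-4},\qquad S_k=\sum_{j=0}^k\sqrt{\bar u_j}.\tag{10}$$
As in [6], we suppose that no iterate is stationary, and we put $T=\{z\in C:f(z)\preceq f(x^k)\text{ for all }k\}$. We shall need the following result.

**Proposition 5.** *Let $\{A_k\}$ be a bounded sequence in a finite dimensional normed space, with $\|A_j-A_{k+1}\|\le\|A_j-A_k\|$ whenever $j>k$. Then $\sum_k\|A_{k+1}-A_k\|<\infty$.*

*Proof.* This follows from Stepanov and Teplitskaya [13, Theorem 3.1]. □

Exact scalar projected gradient sequences with short steps are known to have this property [1]. We shall absorb our errors in an additional coordinate.

**Theorem 2.** *Let $f$ be $K$-convex, let $\tau_k$ be given by (10), and suppose that $T\ne\emptyset$.*

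*i) The sequence $\{x^k\}$ converges to a weakly efficient point.*

*ii) Under (L), iterations $0,\dots,N$ use $O(N\log\log N+\log\kappa_N)$ projections.*

*iii) If moreover $\beta L\le\min\{1,2(1-\sigma)\}$, they use $O(N+\log\kappa_N)$ projections.*

*The constants may depend on the problem and on the initialization, but not on $N$.*

*Proof.* Write $\theta_k=\theta(x^k)$ and $e_k=\sqrt{2\bar u_k}\,(1+S_k)^{-2}$. Comparison with an integral gives $\sum e_k\le\sqrt2$. By (4), (10) and Proposition 1(iii),
$$\psi_{x^k}(v^k)\le\theta_k+\tfrac12e_k^2,\qquad\|v^k-v(x^k)\|\le e_k.\tag{11}$$
Let $y^k$ minimize $D(\cdot\,;x^k,C)$. By (3), Proposition 1(ii) and convexity of $\langle y^k,f\rangle$, every $z\in C$ satisfies
$$\beta\langle y^k,f(z)-f(x^k)\rangle\ge\theta_k+\tfrac12\|z-x^k-v(x^k)\|^2-\tfrac12\|z-x^k\|^2.\tag{12}$$
Finally, (8) and $\tau_k\ge\frac12$ give
$$\bar u_{k+1}\le8\Lambda^2|\theta_k|.\tag{13}$$

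i) Let $z\in T$. The left side of (12) is nonpositive, so convexity of the squared norm gives
$$\|x^k+\gamma_kv(x^k)-z\|^2\le\|x^k-z\|^2+2\gamma_k|\theta_k|.$$
By (11) and induction, for $l>k$,
$$\|x^l-z\|\le\Bigl(\|x^k-z\|^2+2\sum_{j=k}^{l-1}\gamma_j|\theta_j|\Bigr)^{1/2}+\sum_{j=k}^{l-1}e_j.\tag{14}$$
The series $\sum\gamma_j|\theta_j|$ converges, by (5) and $T\neq\emptyset$. So $\{x^k\}$ is bounded.

Any cluster point $x^*$ belongs to $T$, because $\{f(x^k)\}$ decreases. Taking $z=x^*$ in (14), we get $x^k\to x^*$. The directions are $\frac14$-approximate, so $x^*$ is stationary by [6, Theorem 3], and hence weakly efficient.

ii) Now $\inf\gamma_k>0$, so $\Sigma_k=\sum_{j\ge k}|\theta_j|$ is finite. By (5) and convexity, there is $c>0$ such that
$$\beta\langle y,J(x^k)(x^*-x^k)\rangle\le-c\Sigma_k\qquad(y\in Y).$$
Take $P\ge\max\{c\Sigma_0,\sup_k\|x^*-x^k\|^2\}$. Evaluating $\psi_{x^k}$ at $(c\Sigma_k/P)(x^*-x^k)$, we obtain
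$$\Sigma_k-\Sigma_{k+1}=|\theta_k|\ge c^2\Sigma_k^2/(2P).$$
Hence $\Sigma_k=O(1/k)$, and $\sum_{j=k}^{2k-1}\sqrt{|\theta_j|}\le\sqrt{k\Sigma_k}=O(1)$. By (13), $S_N=O(\log N)$. Now apply Theorem 1.

iii) Here $\gamma_k=1$. For $j>k$, monotonicity, the descent lemma, $\beta L\le1$ and (11) give
$$\beta\langle y^k,f(x^j)-f(x^k)\rangle\le\beta\langle y^k,f(x^{k+1})-f(x^k)\rangle\le\psi_{x^k}(v^k)\le\theta_k+\tfrac12e_k^2.$$
Combining this with (12) for $z=x^j$, and then with (11), we get $\|x^j-x^{k+1}\|\le\|x^j-x^k\|+2e_k$. Thus Proposition 5 applies to $A_k=(x^k,2\sum_{i\ge k}e_i)$, with the norm $\|x\|+|t|$ on $\mathbb R^n\times\mathbb R$. It follows that $\sum\|v^k\|<\infty$.

Apply Proposition 2 with $B=C$, $y=y^k$ and $h=v^k$. By (4), $g\ge\frac14|\theta_k|$, and therefore
$$\sqrt{|\theta_{k+1}|}\le\tfrac{\sqrt3}2\sqrt{|\theta_k|}+\Lambda\|v^k\|.$$
So $\sum\sqrt{|\theta_k|}<\infty$, and $\{S_k\}$ is bounded by (13). Then $\sup\tau_k<1$, and Theorem 1 completes the proof. □

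## 4 Lower bounds

In this section $K=\mathbb R^2_+$, $\beta=1$, points of $\mathbb R^4$ are written $(s,w,t,z)$, and
$$f(s,w,t,z)=(z+s,\ z-s).$$
Then $\eta=\sqrt2$ and $\psi_x(v)=v_z+|v_s|+\frac12\|v\|^2$. The vectors $J^\top y$ are $(\lambda,0,0,1)$ with $|\lambda|\le1$, and (2) accepts the unit step along any descent direction.

A *procedure* knows $f$, $x^0$ and a finite family of sets to which $C$ belongs. It learns about $C$ only by evaluating $P_C$ at points of its choice, anywhere in $\mathbb R^4$. Its memory and computing power are unlimited. It may be randomized, but it must stop with a correct output almost surely. Its *cost* is the expected number of projections when $C$ is drawn uniformly from the family.

### 4.1 Preliminaries

Fix a smooth $\chi:\mathbb R^3\to[0,1]$ which equals $1$ for $\|X\|\le\frac12$ and $0$ for $\|X\|\ge1$. Fix $a\in(0,\frac1{10}]$ so small that the Hessians of the two functions
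$$a\chi(X)\bigl(\pm(X_1-X_2)+a/2\bigr)\tag{15}$$
have norm at most $\frac12$ everywhere. Put $\rho=a/10$. Both $a$ and $\rho$ are absolute constants.

Suppose given $r>0$, an integer $R\ge1$, and numbers $b_1,\dots,b_N$ at mutual distances at least $2r$. A *state* $\pi$ consists of $N$ words in the letters $\pm1$, the $k$-th having length $j_k\le R$. A word of length $R$ is *complete*, and so is a state whose words are all complete. Put
$$r_i=\rho^ir,\qquad c_{k,i}=a\sum_{l=1}^i\pi_{k,l}\,r_{l-1},\qquad Z_{k,i}=(0,c_{k,i},b_k).$$
Note that $|c_{k,i}|\le r/8$. Let $U_k(\pi)$ be the open ball with center $Z_{k,j_k}$ and radius $r_{j_k}$. With $\ell_c(X)=c(X_1-X_2)+c^2/2$, define
$$H_\pi(X)=\tfrac12\|X\|^2+\sum_{k=1}^N\sum_{i=1}^{j_k}\chi\Bigl(\frac{X-Z_{k,i-1}}{r_{i-1}}\Bigr)\bigl(\ell_{c_{k,i}}-\ell_{c_{k,i-1}}\bigr)(X).$$
If word $k$ is incomplete, $\pi^\pm$ denotes the state obtained by appending $\pm1$ to it.

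**Proposition 6.** *i) The balls $U_k(\pi^\pm)$ are disjoint, and they lie in the ball concentric with $U_k(\pi)$ of half its radius. Outside $U_k(\pi)$, the functions $H_{\pi^\pm}$ and $H_\pi$ have the same values and gradients.*

*ii) $H_\pi$ is strongly convex with modulus $\frac12$. On $U_k(\pi)$, with $c=c_{k,j_k}$,*
$$H_\pi(X)=\tfrac12X_1^2+\tfrac12(X_2-c)^2+\tfrac12X_3^2+cX_1.\tag{16}$$

*iii) Let $X^\pm\in U_k(\pi^\pm)$ and $\nu=ar_{j_k}$. Let $\xi^\pm$ and $g^\pm$ consist of the first two components of $X^\pm$ and of $\nabla H_{\pi^\pm}(X^\pm)$. Then $\|\xi^\pm\|,\|g^\pm\|\le r$, and for all $\alpha,\mu\ge0$,*
$$\|\alpha(\xi^+-\xi^-)+\mu(g^+-g^-)\|\ge\nu(\alpha+\mu),\tag{17}$$
$$|H_{\pi^+}(X^+)-H_{\pi^-}(X^-)|\le\nu(r+|b_k|).\tag{18}$$

*Proof.* i) This follows from $\rho<a$, $a+\rho<\frac12$ and the choice of $\chi$.

ii) The term with indices $k,i$ is $r_{i-1}^2$ times one of the functions (15), evaluated at $(X-Z_{k,i-1})/r_{i-1}$. Its Hessian has norm at most $\frac12$ and vanishes outside the shell $r_{i-1}/2<\|X-Z_{k,i-1}\|<r_{i-1}$. These shells are pairwise disjoint, which gives strong convexity. On $U_k(\pi)$ the double sum telescopes to $\ell_c$, which gives (16).

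iii) Write $X^\pm=(0,c^\pm,b_k)+E^\pm$, where $c^+-c^-=2\nu$ and $\|E^\pm\|<\nu/10$. With $e^\pm=(E_1^\pm,E_2^\pm)$, formula (16) gives
$$\xi^\pm=(0,c^\pm)+e^\pm,\qquad g^\pm=(c^\pm,0)+e^\pm.$$
The norm bounds follow. The left side of (17) is at least $2\nu\sqrt{\alpha^2+\mu^2}-\nu(\alpha+\mu)/5\ge\nu(\alpha+\mu)$. For (18), use
$$H_{\pi^\pm}(X^\pm)=\tfrac12b_k^2+\tfrac12\|E^\pm\|^2+c^\pm E_1^\pm+b_kE_3^\pm.$$ □

Changing a letter moves the point and the gradient in orthogonal directions. By (17), these two changes cannot cancel in the optimality condition of a projection, whatever the distance from which one projects. The next proposition turns this into a count.

**Proposition 7.** *Let $C_\pi\subset\mathbb R^4$ be closed convex sets indexed by the states. Suppose that for each $q\in\mathbb R^4$, either $P_{C_\pi}(q)$ does not depend on $\pi$, or there are points $X(\pi,q)\in\mathbb R^3$ with the following properties.*

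*(A) If $H_{\pi'}$ and $H_\pi$ have the same value and gradient at $X(\pi,q)$, then $X(\pi',q)=X(\pi,q)$ and $P_{C_{\pi'}}(q)=P_{C_\pi}(q)$.*

*(B) The inclusions $X(\pi^+,q)\in U_k(\pi^+)$ and $X(\pi^-,q)\in U_k(\pi^-)$ never both hold.*

*Then a procedure which identifies a complete state $\omega$ from projections onto $C_\omega$ has cost at least $NR/2$.*

*Proof.* Fix the random choices of the procedure, and reveal the letters of $\omega$ only when needed. Let $\pi$ be the revealed state, initially empty. Queries whose answer does not depend on the state reveal nothing. At any other query $q$, as long as $X(\pi,q)\in U_k(\pi)$ for some incomplete word $k$, reveal the next letter of that word.

When this stops, $P_{C_\omega}(q)=P_{C_\pi}(q)$, by (A) and Proposition 6(i). So the behavior of the procedure depends only on the revealed letters, and the others remain independent and uniform. Since the output is correct, all $NR$ letters are eventually revealed.

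Consider a revelation in word $k$, leading from $\pi$ to $\pi'$. By (B), we have $X(\pi',q)\notin U_k(\pi')$ with conditional probability at least $\frac12$. Nor can $X(\pi',q)$ lie in $U_l(\pi')$ with $l\ne k$. Indeed, $H_{\pi'}=H_\pi$ on that ball, so (A) would place $X(\pi,q)$ in two disjoint balls.

Hence each revelation is the last one for its query with probability at least $\frac12$. Summing over the $NR$ revelations gives the result. □

By Proposition 6(i), knowing one point of each ball $U_k(\omega)$ is enough to identify $\omega$.

### 4.2 A single direction

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For arbitrarily large $\bar\kappa$ there is a finite family of closed convex cones in $\mathbb R^4$ such that:*

*i) for each of them, $x^0=0$ is nonstationary and $\kappa_0\le\bar\kappa$;*

*ii) every procedure which finds a descent direction at $x^0$ has cost at least $c_0\log\bar\kappa$.*

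*Proof.* Take $N=1$, $b_1=0$, $r=\frac12$, and $R$ arbitrary. Put $\zeta=r_R^2/4$ and $h_\pi(\xi)=H_\pi(\xi,0)-\zeta$ for $\xi\in\mathbb R^2$. Let $C_\pi$ be the closure of
$$\{t(\xi,1,z):t>0,\ z\ge h_\pi(\xi)\}.$$
By strong convexity, the closure adds only the points $(0,0,0,z)$ with $z\ge0$.

Let $\omega$ be complete and $c=c_{1,R}$. Evaluating $\psi_0$ at $\frac\zeta2(0,c,1,-\zeta)\in C_\omega$ gives $|\theta(0)|\ge\zeta^2/4$. Hence $\kappa_0\le32\sqrt2\rho^{-2R}\le\rho^{-3R}=:\bar\kappa$.

A descent direction has the form $t(\xi,1,z)$ with $t>0$ and $h_\omega(\xi)+|\xi_1|<0$. By Proposition 6(ii),
$$h_\omega(\xi)\ge-\zeta+c\xi_1+\tfrac14\|\xi-(0,c)\|^2.$$
So $(\xi,0)\in U_1(\omega)$, and the direction identifies $\omega$. It remains to check the hypotheses of Proposition 7.

Write $q=(q',q_t,q_z)$ with $q'\in\mathbb R^2$. Put $h=h_\pi$ and $h^\sharp(\xi)=\langle\xi,\nabla h(\xi)\rangle-h(\xi)$. If $q'=0$ and $q_t\le0\le q_z$, the projection of $q$ is $(0,0,0,q_z)$ for every $\pi$. For any other $q$, consider the system
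$$q'=\alpha\xi+\mu\nabla h(\xi),\quad\alpha=(q_t+\mu h^\sharp(\xi))_+,\quad\mu=(\alpha h(\xi)-q_z)_+,\quad\alpha+\mu>0.\tag{19}$$
Given a solution, the point $p=(\alpha\xi,\alpha,q_z+\mu)$ lies in $C_\pi$ and is orthogonal to $q-p$. The gradient inequality for $h$ shows that $q-p$ lies in the polar cone. So $p=P_{C_\pi}(q)$. This determines $\alpha$ and $\mu$, and then $\xi$, because $\alpha I+\mu\nabla h$ is injective.

Conversely, let $p=P_{C_\pi}(q)$. If $p_t>0$, then (19) is the optimality condition for the constraint $z\ge t\,h((s,w)/t)$.

Suppose $p_t=0$. A polar vector with last component zero has the form $(0,0,t,0)$ with $t\le0$, and this would put $q$ in the excluded case. So $(q-p)_z<0$, and orthogonality forces $p=0$. Then (19) holds with $\alpha=0$, $\mu=-q_z$ and $\xi$ defined by $\nabla h(\xi)=q'/\mu$.

Thus (19) has exactly one solution, and $X(\pi,q)=(\xi,0)$ satisfies (A).

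Suppose that (B) fails. In the notation of the proof of Proposition 6(iii), at the two points $\xi^\pm$ we have
$$h=\tfrac12\|e^\pm\|^2+c^\pm e_1^\pm-\zeta,\qquad h^\sharp=\tfrac12\|e^\pm\|^2+c^\pm e_2^\pm+\zeta.$$
These numbers are at most $\frac14$ in absolute value. The two values of $h$ differ by at most $\nu/2$, and so do those of $h^\sharp$.

Let $\Delta=|\alpha^+-\alpha^-|+|\mu^+-\mu^-|$. The second and third equations of (19) give $\Delta\le\Delta/4+\nu(\alpha^++\mu^+)/2$. The first equation and (17) then give
$$\nu(\alpha^++\mu^+)\le r\Delta\le\tfrac13\nu(\alpha^++\mu^+),$$
a contradiction. By Proposition 7, the cost is at least $R/2=\log\bar\kappa/(6\log(1/\rho))$. □

### 4.3 Scalarization-compatible directions

Theorem 3 shows that the logarithmic term in (6) cannot be dropped. With compatible directions it may have to be paid at every iteration. We call a run *compatible* if each $v^k$ is a scalarization-compatible descent direction. This includes the exact method and its compatible variants with any tolerance $\delta$.

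**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. For arbitrarily large $\bar\kappa$ and every integer $1\le N\le\bar\kappa^{1/4}$, there are a point $x^0$ and a finite family of closed convex subsets of $\mathbb R^4$, with smooth boundary and containing $x^0$, such that:*

*i) on each set, every compatible run from $x^0$ has $\kappa_k\le\bar\kappa$ for $0\le k\le N$;*

*ii) every procedure which produces a compatible run of $N$ iterations has cost at least $c_0N\log\bar\kappa$;*

*iii) on each set, and for each fixed $\delta\in(0,1)$, the algorithm of Section 2 performs $N$ iterations with $\delta$-approximate directions using $O(N+\log\bar\kappa)$ projections.*

*Proof.* Take an integer $M\ge1/\rho$ and $\bar\kappa=M^8$, so that $N\le M^2$. Put
$$b_0=M^{-5},\qquad b_k=b_0(1+M^{-2})^{-k},\qquad r=\frac{b_0}{6M^2},\qquad R=\Bigl\lfloor\frac{\log M}{\log(1/\rho)}\Bigr\rfloor.$$
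For $1\le k\le N$ we have $b_k\ge b_0/3$ and $b_{k-1}-b_k\ge2r$. Also $r_R\ge r/M$. All the balls $U_k$ have their closures in $\{0<X_3<b_0\}$. Hence $H_\pi=\frac12\|X\|^2$ off this slab, and $H_\pi\ge\frac14\|X\|^2$ everywhere by strong convexity.

Let $Ax=(Ms,Mw,t/M)$, and define
$$C_\pi=\{x:z\ge H_\pi(Ax)\},\qquad x^0=(0,0,Mb_0,b_0^2/2).$$
A point $p$, with $X=Ap$, is the projection of $q$ if and only if
$$Aq=X+\mu\operatorname{diag}(M^2,M^2,M^{-2})\nabla H_\pi(X),\qquad\mu=(H_\pi(X)-q_z)_+=p_z-q_z.\tag{20}$$
So $X(\pi,q)=Ap$ satisfies (A). If (B) failed, the first two components of (20) would give
$$(\xi^+-\xi^-)+\mu^+M^2(g^+-g^-)=(\mu^--\mu^+)M^2g^-.$$
By (17) and (18), this implies $\nu\le M^2r\nu(r+b_0)<\nu$, which is impossible. Thus Proposition 7 applies.

Consider now a compatible run on $C_\omega$, and put $X^k=Ax^k$. We claim that
$$X^k\in U_k(\omega)\qquad(1\le k\le N).\tag{21}$$
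Since the values of $f$ decrease, we have $0\le z^k\le z^{k-1}$ and $z^k+|s^k|\le b_0^2/2$. Hence
$$|X_1^k|\le Mb_0^2/2=3r/M^2.$$
Moreover, $x^k$ is the projection of $x^{k-1}-(\lambda,0,0,1)$ for some $\lambda$. So (20) gives $\mu=1+z^k-z^{k-1}\in[1-b_0^2/2,1]$ and
$$X_2^k+\mu M^2\partial_2H_\omega(X^k)=X_2^{k-1},\qquad X_3^k+\mu M^{-2}\partial_3H_\omega(X^k)=X_3^{k-1}.\tag{22}$$
For given $X_1^k$ and $\mu$, these equations have at most one solution $(X_2^k,X_3^k)$. Indeed, they describe a critical point of the strictly convex function
$$\mu H_\omega(X_1^k,X_2,X_3)+\tfrac1{2M^2}(X_2-X_2^{k-1})^2+\tfrac{M^2}2(X_3-X_3^{k-1})^2.$$

We prove (21) by induction, together with
$$|X_2^k|\le r,\qquad1\le X_3^k/b_k\le\bigl(1+b_0^2/(2M^2)\bigr)^k,\tag{23}$$
which holds for $k=0$. Assume (23) for $k-1$, let $c=c_{k,R}$, and put
$$\tilde X=\Bigl(X_1^k,\ \ c+\frac{X_2^{k-1}-c}{1+\mu M^2},\ \ \frac{X_3^{k-1}}{1+\mu M^{-2}}\Bigr).$$
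Then $|\tilde X_2-c|\le2r/M^2$. Since
$$1\le\frac{1+M^{-2}}{1+\mu M^{-2}}\le1+\frac{b_0^2}{2M^2},$$
the point $\tilde X$ satisfies (23). As $k\le M^2$, it follows that $|\tilde X_3-b_k|\le b_0^3\le r/M^2$.

Therefore $\|\tilde X-Z_{k,R}\|\le6r/M^2<r_R$, that is, $\tilde X\in U_k(\omega)$. By (16), $\tilde X$ solves (22). So $X^k=\tilde X$, which proves the claim.

By (21), a compatible run identifies $\omega$. Its cost is therefore at least $NR/2\ge N\log\bar\kappa/(32\log(1/\rho))$, which is (ii).

For (i), note that $b_0/3\le X_3^k\le b_0$, so $z^k\ge b_0^2/36$. The point $x'=(s^k,0,0,(X_1^k)^2/2)$ belongs to $C_\omega$. The vector $v=x'-x^k$ satisfies
$$v_z+|v_s|\le-b_0^2/40,\qquad\|v\|^2\le2M^2b_0^2.$$
Evaluating $\psi_{x^k}$ at $v/(80M^2)$ gives $|\theta(x^k)|\ge b_0^2/(6400M^2)$. Hence $\kappa_k\le80\sqrt2M^6\le\bar\kappa$.

Finally, (iii) is Corollary 1(ii) with $\tau=\sqrt\delta$. □

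By Proposition 4 and (i), the order in (ii) is attained for each fixed $\delta<1$. For $N$ of order $\log\bar\kappa$, compatible directions thus cost on the order of $N^2$ projections on these sets, while approximate directions with the same tolerance cost $O(N)$.

## 5 Final remarks

We have counted only projections onto $C$. The algorithm also solves (1) over an explicit, growing polytope, and it computes centroids in dimension $d+1$. We make no claim about the arithmetic cost of these operations. The count is most relevant when there are few objectives and $P_C$ is expensive.

Two points remain open. Our lower bounds concern two objectives, so they do not show that the factor $d+1$ in (6) is necessary. We have also not determined whether the factor $\log\log N$ in Theorem 2(ii) can be removed without restricting $\beta$.
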